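# The Lowest Noise Floor That Momentum Alone Can Reach: Heavy Ball on Quadratics with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed learning rate $\gamma$, stochastic heavy ball (SHB) settles at a larger error than stochastic gradient descent (SGD). Deng et al. proposed to repair this by lowering the momentum parameter during training. We ask how far any repair can go if it changes only the momentum parameter. For strongly convex quadratics with Hessian $A$, Gaussian gradient noise of arbitrary covariance $\Sigma$, and $\gamma\le 1/\|A\|$, we determine the answer up to universal constants. No predetermined schedule of nonnegative momentum beats the long-run error of SGD, but momentum chosen from the data can. The lowest long-run mean-square error is of order $\Phi$, where $\sqrt\Phi=\gamma\operatorname{Tr}[\Sigma(\Phi A^2+\Sigma)^{-1/2}]$. For small $\gamma$ this scales as $\gamma^2$, while the error of SGD scales as $\gamma$. A rule that knows $A$ and $\Sigma$ attains this order using only the momentum values $0$ and $1/2$. No rule with values in $[0,1]$ improves the order, even if it knows all future noise.

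## 1 Introduction

Consider minimizing a training objective $R:\mathbb R^d\to\mathbb R$ from stochastic gradients $g^k=\nabla R(w^k)+e^k$. The heavy ball method [Polyak, 1964] with learning rate $\gamma$ and momentum parameters $\beta_k$ is

$$w^{k+1}=w^k-\gamma g^k+\beta_k(w^k-w^{k-1}),\qquad w^0=w^1. \tag{1}$$

The choice $\beta_k\equiv0$ gives SGD. Under persistent noise, the mean-square error of (1) levels off at a positive value, called the noise floor.

Deng et al. [2024] showed on quadratics that constant momentum $\beta=1-\Theta(\gamma^\tau)$, with $1\le\tau\le2$, gives a floor of order $\gamma^{2-\tau}$, against order $\gamma$ for SGD. Their remedy, descending warmup, keeps $\gamma$ fixed and decreases $\beta_k$. This treats the floor of SGD as the level to be recovered. We ask whether that level is the limit:

> If the learning rate is frozen and only the momentum parameter may be adjusted, how low can the noise floor be?

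### 1.1 An Example: Three Different Floors

Take $\nabla^2R=\lambda I$, noise $\mathcal N(0,\sigma^2I)$ and $\gamma\lambda\le1$. The first row below is classical, and the other two follow from our results.

| Choice of $\beta_k$ | Long-run value of $\mathbb E\Vert w^k-w^*\Vert^2$ |
|---|---|
| Constant $\beta\in[0,1)$ | $\Theta\big(\gamma d\sigma^2/(\lambda(1-\beta))\big)$ |
| Best predetermined schedule | $\gamma d\sigma^2/(\lambda(2-\gamma\lambda))$, the floor of SGD |
| Best data-dependent rule | $\Theta\big(\min\{\gamma d\sigma^2/\lambda,\ \gamma^2d^2\sigma^2\}\big)$ |

The gain in the last row comes from reusing a gradient only when its noise offsets earlier noise. The gain is limited because one scalar $\beta_k$ must serve all $d$ directions.

### 1.2 Contributions

The first three results concern strongly convex quadratics with Gaussian noise and $\gamma\le1/\|A\|$.

- Every predetermined nonnegative momentum schedule has at least the variance of SGD at every iteration (Section 3.1).
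- Our main result determines the best floor over all rules with values in $[0,1]$, up to universal constants, for every Hessian and noise covariance. The lower bound allows the rule to see the future (Section 3.2).
- When $A$ and $\Sigma$ commute and $\gamma\le1/(2\|A\|)$, we give an explicit condition under which no causal rule improves on SGD by more than a vanishing fraction (Section 3.3).
- For smooth convex objectives, nondegenerate noise with bounded third moments, and small $\gamma$, a Hessian-free rule has an $\mathcal O(\gamma^2)$ floor. It needs a reference point within $\mathcal O(\gamma)$ of a minimizer (Section 4).

### 1.3 Related Work

The closest results concern constant parameters. Yuan et al. [2016] showed that small-step SHB behaves like SGD with learning rate $\gamma/(1-\beta)$. Gitman et al. [2019] studied stationary covariances. Mohammadi et al. [2022] and Ganesh et al. [2023] proved lower bounds on noise amplification and sample complexity. Everett and Paquette [2026] found that momentum does not itself reduce the floor in a high-dimensional model with sparse updates.

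Pan et al. [2024] remove the floor of SHB by decaying the learning rate. Li et al. [2017] derive momentum policies by controlling moment equations. Other data-dependent rules include adaptive restart [O'Donoghue and Candès, 2015] and adaptive momentum [Sun et al., 2021]. We know of no earlier characterization of the floor over all such rules. Transfer-matrix arguments do not apply directly, because the matrices now depend on the noise.

Our upper bound borrows from online thinning and vector balancing [Dwivedi et al., 2019; Alweiss et al., 2021]. In particular, Dwivedi et al. bias their decisions by the signs of accumulated discrepancies, as we do. Lu et al. [2022] use balancing to order data for SGD. Our lower bound uses chaining over a family of matrices, as in Krahmer et al. [2014]. The answer resembles the rate–cost tradeoffs of control under communication constraints [Tatikonda et al., 2004], although here $\beta_k$ is a real number and no such constraint is imposed.

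## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants.

### 2.2 Assumptions

The following assumptions hold everywhere except in Section 4 and its proof.

**Assumption 1.** *$R(w)=\frac12(w-w^*)^\top A(w-w^*)$, where $A$ is symmetric, $0\prec\nu I\preceq A\preceq LI$, and $0<\gamma\le1/L$. The point $w^1$ is deterministic.*

**Assumption 2.** *The vectors $e^k$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\ne0$.*

The matrix $\Sigma$ may be singular and need not commute with $A$.

A **rule** is any random sequence $\beta_k\in[0,1]$, with arbitrary dependence on the entire noise sequence. It is **causal** if $\beta_k$ is a function of $e^1,\dots,e^k$. This includes everything computed from the iterates and gradients available at step $k$. A **schedule** is a deterministic sequence. The **floor** is

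$$\mathcal E(\beta)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|w^k-w^*\|^2 .$$

All our lower bounds also hold with $\liminf$.

## 3 Feedback Lowers the Noise Floor and Schedules Cannot

Put $x^k=w^k-w^*$, $v^k=x^k-x^{k-1}$, $H=\gamma A$, $\xi^k=\gamma e^k$ and $S=\gamma^2\Sigma$. We use coordinates in which $H=\operatorname{diag}(h_i)$, so $0<h_i\le1$. Then (1) reads

$$v^{k+1}=\beta_kv^k-Hx^k-\xi^k. \tag{2}$$

The floor of SGD is $\mathcal E_0=\operatorname{Tr}[S(2H-H^2)^{-1}]$. Define

$$f(t)=\operatorname{Tr}\big[S(H^2+S/t^2)^{-1/2}\big],\qquad t>0.$$

The ratio $f(t)/t=\operatorname{Tr}[S(t^2H^2+S)^{-1/2}]$ is positive and continuous. It is nonincreasing because $X\mapsto X^{-1/2}$ reverses the order of positive definite matrices. Hence exactly one $\theta>0$ satisfies $f(\theta)=\theta^2$, and

$$f(t)\ge\theta t\ \text{ for } t\le\theta,\qquad f(t)\le\theta t\ \text{ for } t\ge\theta. \tag{3}$$

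We set $\Phi=\theta^2$. Equivalently,

$$\sqrt\Phi=\gamma\operatorname{Tr}\big[\Sigma(\Phi A^2+\Sigma)^{-1/2}\big]. \tag{4}$$

**Main Techniques.** We use four lemmas, all proved in the appendix. The first describes the response to noise under a fixed schedule.

**Lemma 1.** *Let $0<h\le1$ and $\beta_k\ge0$. In the scalar version of (2), let $U_k$ be the coefficient of $-\xi^k$ in $x^{K+1}$. For $1\le n\le K$,*

$$\sum_{k=K-n+1}^KU_k^2\ \ge\ V_n(h):=\sum_{j=0}^{n-1}(1-h)^{2j}.$$

*If also $h\le1/2$ and all $\beta_k\le1$, then $hU_k^2\le e^{2h(K-k)}$.*

For general rules we need an inequality that holds on each sample path. A *window* of half-length $n\ge1$ consists of integer times $a\ge1$, $m=a+n$ and $b=a+2n$. Write $\Pi_{k,j}=\beta_{k+1}\cdots\beta_j$, with $\Pi_{k,k}=1$. For $a\le k\le b$ define

$$\tau_k=\frac{\sum_{j=a}^{k-1}\Pi_{a,j}}{\sum_{j=a}^{b-1}\Pi_{a,j}},\qquad G_k=\tau_{\min(k,m)}\sum_{j=\max(k,m)}^{b-1}\Pi_{k,j},\qquad \hat G=\frac G{\|G\|}.$$

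These weights do not depend on $H$, and $G_a=G_b=0$.

**Lemma 2.** *If all $\beta_k\in[0,1]$, then $\|G\|\ge\sqrt n/2$. For every solution of (2) and every matrix $M$,*

$$\Big\|M\sum_{a<k<b}\hat G_k\xi^k\Big\|^2\le\frac{16}n\sum_{k\in\{a,m,b\}}\|Mx^k\|^2+2\sum_{a<k<b}\|MHx^k\|^2.$$

A rule with small iterates must therefore make many weighted noise sums small. The next lemma shows that, at a fixed accuracy, it has only a bounded number of choices per step. This holds for all window lengths simultaneously.

**Lemma 3.** *For $\beta,\beta'\in[0,1]^T$, let $\operatorname{dist}(\beta,\beta')$ be the maximum of $\|\hat G(\beta)-\hat G(\beta')\|$ over all windows in $[1,T]$. For $0<\epsilon\le1$, this pseudometric has an $\epsilon$-net of size at most $(C/\epsilon)^{2T}$.*

The last lemma tells the upper bound how to divide its effort among the noise directions.

**Lemma 4.** *Let $p=\operatorname{rank}S$. There are $B\in\mathbb R^{d\times p}$ with $BB^\top=S$ and weights $r_j\ge0$ with $\sum_jr_j=1$ such that*

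$$\sum_{i,j}\frac{B_{ij}^2}{h_i+r_j}\le4\Phi .$$

### 3.1 Why No Schedule Beats SGD

**Theorem 1.** *Under Assumptions 1 and 2, every deterministic sequence $\beta_k\ge0$ satisfies*

$$\mathbb E\|w^{K+1}-\mathbb Ew^{K+1}\|^2\ge\sum_{j=0}^{K-1}\operatorname{Tr}\big[S(I-H)^{2j}\big]\qquad\text{for all }K\ge1,$$

*with equality for SGD. In particular, $\mathcal E(\beta)\ge\mathcal E_0$.*

A descending warmup that ends at zero momentum thus has the best floor among all schedules. Cyclic momentum and scheduled restarts cannot lower it.

### 3.2 How Far Feedback Can Go

Algorithm 1 uses $B$ and $r$ from Lemma 4. We write $B^+$ for the pseudoinverse. From the observable vectors $o^k=\gamma(g^k-Aw^k)$, the algorithm forms the noise estimates

$$\hat z^k=\sqrt{\tfrac{k-1}k}\;B^+\Big(o^k-\frac1{k-1}\sum_{j<k}o^j\Big),\qquad k\ge2.$$

**Algorithm 1: SHB with Balancing Momentum**

> Take steps 1 and 2 of (1) with zero momentum, and set $y=0\in\mathbb R^p$.
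>
> For $k=3,5,7,\dots$:
> 1. Take step $k$ with $\beta_k=0$.
> 2. Set $\chi=\frac12$ if $\sum_j\sqrt{r_j}\operatorname{sgn}(y_j)\hat z^k_j<0$, and $\chi=0$ otherwise. Here $\operatorname{sgn}(0)=0$.
> 3. Take step $k+1$ with $\beta_{k+1}=\chi$.
> 4. Update $y\leftarrow y+(1+\chi)\hat z^k+\hat z^{k+1}$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold with universal constants $c,C>0$.*

*(i) Every rule with values in $[0,1]$, causal or not, has $\mathcal E(\beta)\ge c\,\Phi$.*

*(ii) Algorithm 1, which is causal and uses $A$ and $\Sigma$ but not $w^*$, has $\mathcal E(\beta)\le C\,\Phi$.*

Momentum values near 1, knowledge of the minimizer and knowledge of all future noise are together worth at most a constant factor in the floor.

**Corollary 1.** *Under the same assumptions:*

*(a) For fixed $A$ and $\Sigma$, $\Phi\sim\gamma^2(\operatorname{Tr}\Sigma^{1/2})^2$ as $\gamma\to0$.*

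*(b) If $\Sigma=\sigma^2A$, the best long-run average of $\mathbb E[R(w^k)-\min R]$ over all rules is*

$$\asymp\ \sigma^2\min\{\gamma\operatorname{Tr}A,\ (\gamma\operatorname{Tr}A)^2\}.$$

*For SGD it is $\asymp\sigma^2\gamma\operatorname{Tr}A$.*

In case (b), the single number $\gamma\operatorname{Tr}A$ determines the order of the possible gain, whatever the spectrum.

**Remark.** Deng et al. ask about Nesterov's momentum, with and without restart. Theorem 2(i) also holds for Nesterov's update under every rule, and so under every restart criterion. Appendix B gives the one change needed.

### 3.3 When SGD Is Nearly Optimal

Theorem 2 leaves open a constant-factor improvement over SGD. The next result excludes this when enough directions contribute to the error.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $A\Sigma=\Sigma A$, and $\gamma\le1/(2L)$. Let*

$$N_{\rm eff}=\gamma\,\frac{(\operatorname{Tr}A^{-1}\Sigma)^2}{\operatorname{Tr}(A^{-3}\Sigma^2)}.$$

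*For every causal rule and every $0<\delta\le1/2$,*

$$\frac{\mathcal E(\beta)}{\mathcal E_0}\ge1-2\delta-C\sqrt{\frac{\ln(1/\delta)\,\ln(1/(\delta\gamma\nu))}{N_{\rm eff}}}.$$

The best causal floor is therefore $(1-o(1))\mathcal E_0$ when $N_{\rm eff}/\ln(1/(\gamma\nu))\to\infty$. In the example of Section 1.1, $N_{\rm eff}=\gamma\lambda d$. For the excess risk in Corollary 1(b), applying the theorem to $A^{1/2}x^k$ gives $N_{\rm eff}=\gamma\operatorname{Tr}A$.

## 4 Anchored Momentum

The $\gamma^2$ scaling does not require a quadratic objective, Gaussian noise or a known Hessian. Fix a point $\bar w$, called the anchor. For odd $k$, set

$$\beta_k=0,\qquad\beta_{k+1}=\tfrac12\,\mathbf 1\{\langle w^{k+1}-w^k,\ \bar w-w^k\rangle>0\}. \tag{5}$$

Momentum is applied only after a step that pointed toward the anchor.

**Theorem 4.** *Let $R$ be convex with $L$-Lipschitz gradient, and let $w^1$ be deterministic. Conditionally on the past, suppose that $\mathbb Ee^k=0$, $\mathbb E\|e^k\|^3\le\sigma^3$, and $\mathbb E|\langle u,e^k\rangle|\ge\varsigma>0$ for all unit vectors $u$. If $\gamma\le c/L$ and $\|\nabla R(\bar w)\|\le\varsigma/20$, then (1) with rule (5) satisfies*

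$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|w^k-\bar w\|^2\le C\gamma^2\sigma^4/\varsigma^2 .$$

For small $\gamma$, an anchor within $\mathcal O(\gamma)$ of a minimizer thus gives an $\mathcal O(\gamma^2)$ floor. On a strongly convex quadratic, the average of a long SGD run provides such an anchor with high probability [Polyak and Juditsky, 1992].

Both of our rules rely on averaged information. They show what the iterates of (1) can achieve, and we claim no statistical advantage over reporting an average.

## 5 Concluding Remarks

On strongly convex quadratics with Gaussian noise and $\gamma\le1/L$, the floor of SGD is the exact limit for nonnegative momentum schedules. For data-dependent momentum in $[0,1]$, the limit is $\Phi$ up to universal constants.

Three questions remain. 1) Can a rule reach $\mathcal O(\Phi)$ with $\mathcal O(d)$ memory and no knowledge of $A$ or $\Sigma$? 2) Does Theorem 3 hold without commutativity and without the logarithm of $\gamma\nu$? 3) What replaces $\Phi$ when the noise covariance depends on the iterate?

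## Appendix A: Proofs of the Lemmas and Theorem 1

**Proof of Lemma 1.** Define $P_K=U_K=1$ and

$$P_{k-1}=P_k-hU_k,\qquad U_{k-1}=P_{k-1}+\beta_kU_k.$$

Backward substitution in (2) gives $x^{K+1}=P_kx^k+U_kv^{k+1}-\sum_{k<j\le K}U_j\xi^j$. These $U_k$ are therefore the stated coefficients.

We show by induction on $n$ that $U_k\ge P_k$ implies $\sum_{j=k-n+1}^kU_j^2\ge V_n(P_k)_+^2$. This is clear if $n=1$ or $P_k\le0$. Otherwise $U_k>0$, so $U_{k-1}\ge P_{k-1}$, and the sum is at least

$$U_k^2+V_{n-1}(P_k-hU_k)_+^2.$$

Since $hV_{n-1}\le1$, this expression is nondecreasing in $U_k\ge P_k$. At $U_k=P_k$ it equals $V_nP_k^2$. Taking $k=K$ proves the first claim.

For the second, let $E_k=P_{k-1}^2+hU_k^2$, so $E_K\le1$. Expanding gives

$$E_{k-1}=(1-h)P_{k-1}^2+h\beta_k^2U_k^2+h^2U_{k-1}^2\le E_k+hE_{k-1}.$$

Thus $E_{k-1}\le e^{2h}E_k$ when $h\le1/2$. ∎

**Proof of Theorem 1.** By Lemma 1, coordinate $i$ of $x^{K+1}$ has variance $S_{ii}\sum_{k\le K}U_k^2\ge S_{ii}V_K(h_i)$. Equality holds when $\beta\equiv0$. Sum over $i$. ∎

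**Proof of Lemma 2.** Since $\Pi_{a,j}$ is nonincreasing in $j$, we have $\tau:=\tau_m\in[\frac12,1]$. Hence $G_k\ge\frac12$ for $m\le k<b$, which gives $\|G\|\ge\sqrt n/2$.

The identity $\beta_k\Pi_{k,j}=\Pi_{k-1,j}$ gives

$$\beta_kG_k-G_{k-1}=\begin{cases}(\tau_k-\tau_{k-1})\sum_{j=m}^{b-1}\Pi_{k-1,j}=1-\tau,&a<k\le m,\\ -\tau,&m<k\le b.\end{cases}$$

By (2) and summation by parts,

$$\sum_{a<k<b}G_k(\xi^k+Hx^k)=\sum_{a<k<b}G_k(\beta_kv^k-v^{k+1})=x^m-(1-\tau)x^a-\tau x^b. \tag{6}$$

After multiplication by $M$, the right side has squared norm at most $2\sum_{k\in\{a,m,b\}}\|Mx^k\|^2$. By Cauchy–Schwarz, $\|\sum_k\hat G_kMHx^k\|^2\le\sum_{a<k<b}\|MHx^k\|^2$. Divide (6) by $\|G\|$ and combine these bounds. ∎

**Proof of Lemma 3.** Fix $0<\delta\le1/2$. We assign a label to each $\beta$ and show that equal labels imply distance at most $C\delta$. The entry $\beta_1$ plays no role.

*Counting labels.* Let $\Lambda_k=\sum_{j=k}^T\Pi_{k,j}\ge1$. Then $\Lambda_T=1$ and $\Lambda_{k-1}=1+\beta_k\Lambda_k\le2\Lambda_k$. Put

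$$Z=\{2\le k\le T:\beta_k\Lambda_k\le\delta\}.$$

For $k\ge2$ outside $Z$ we have $\Lambda_{k-1}\le(2/\delta)\beta_k\Lambda_k$, that is,

$$\frac1{\beta_k}\le\frac1\delta\cdot\frac{2\Lambda_k}{\Lambda_{k-1}}.$$

Each factor $2\Lambda_k/\Lambda_{k-1}$ is at least 1, and their product over $2\le k\le T$ is at most $2^T$. Therefore $\sum_{k\ge2,\,k\notin Z}\ln(1/\beta_k)\le T\ln(2/\delta)$.

The label of $\beta$ consists of $Z$ and the nondecreasing integer sequence

$$\Big\lfloor\delta^{-1}\sum_{2\le l\le k,\ l\notin Z}\ln(1/\beta_l)\Big\rfloor,\qquad1\le k\le T.$$

The number of labels is at most $2^T[e(1+\delta^{-1}\ln(2/\delta))]^T\le(C/\delta)^{2T}$.

*Comparing weights.* Let $\beta^\circ$ be $\beta$ with its entries on $Z$ replaced by zero. If $l$ is the first element of $Z$ after $k$, then

$$\sum_{j=k}^T(\Pi_{k,j}-\Pi^\circ_{k,j})=\Pi_{k,l-1}\beta_l\Lambda_l\le\delta.$$

The sum is zero if there is no such $l$, and its terms are always nonnegative.

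For $k>a$, the numerator and denominator of $\tau_k$ are at least 1, so $|\tau_k^\circ/\tau_k-1|\le2\delta$. It follows that $|G_k-G^\circ_k|\le2\delta G_k+\delta$. Since $\|G\|\ge\sqrt n/2$, we get $\|G-G^\circ\|\le5\delta\|G\|$.

If two sequences share a label, their products $\Pi^\circ_{k,j}$ vanish together and otherwise agree within a factor $e^{2\delta}$. Their weights $G_k^\circ$ then agree within a factor $e^{6\delta}$. The inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$ now bounds their distance by $C\delta$. Take $\delta=\epsilon/C$ and choose one sequence per label. ∎

**Proof of Lemma 4.** Start from any $B\in\mathbb R^{d\times p}$ with $BB^\top=S$. For $p\times p$ matrices $\Omega\succeq0$ with $\operatorname{Tr}\Omega=1$, define

$$J(\Omega)=\sup_Y\big\{2\langle Y,B\rangle-\operatorname{Tr}(Y^\top HY)-\operatorname{Tr}(Y\Omega Y^\top)\big\}.$$

Multiplying $B$ on the right by an orthogonal matrix lets us take $\Omega=\operatorname{diag}(r_j)$. Then $J$ equals the sum in the lemma. It suffices to prove $\min J\le4\theta^2$.

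The expression in braces is continuous, concave in $Y$ and affine in $\Omega$, and $\Omega$ ranges over a compact convex set. The minimax theorem [Sion, 1958] gives

$$\min_\Omega J(\Omega)=\sup_Y\big\{2\langle Y,B\rangle-\operatorname{Tr}(Y^\top HY)-\|Y\|^2\big\}.$$

Fix $Y$. Set $\rho=\max(\|Y\|,2\theta)$, $Z=Y/\rho$ and $M=(H^2+4S/\rho^2)^{1/2}$. The block matrix $[\,I-ZZ^\top,\ Z\,]$ has spectral norm at most 1, and $[\,H,\ 2B/\rho\,]$ has nuclear norm $\operatorname{Tr}M$. Taking their inner product yields

$$2\langle Y,B\rangle-\operatorname{Tr}(Y^\top HY)\le\rho^2\operatorname{Tr}(M-H).$$

Since $M\succeq H$, we have $\operatorname{Tr}(M^{-1}H^2)\le\operatorname{Tr}H$. Together with (3), this gives

$$\rho^2\operatorname{Tr}(M-H)\le\rho^2\operatorname{Tr}\big[M^{-1}(M^2-H^2)\big]=4f(\rho/2)\le2\theta\rho .$$

Finally, $2\theta\rho-\|Y\|^2\le4\theta^2$ for either value of $\rho$. ∎

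## Appendix B: Proof of Theorem 2(i)

Write $\xi^k=S^{1/2}z^k$, where $z=(z^1,\dots,z^T)$ is standard Gaussian. We use Gaussian concentration: a $t$-Lipschitz function of $z$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2t^2)}$ [Boucheron et al., 2013, Theorem 5.6]. For deterministic matrices $X_1,\dots,X_q$ of spectral norm at most $t$, it implies

$$\mathbb E\max_{j\le q}\big|\,\|X_jz\|-\|X_j\|_F\big|\le Ct\sqrt{\ln(2q)}. \tag{7}$$

**Step 1: assign a time scale to each direction.** Fix $t>0$ and let $N=(H^2+S/t^2)^{-1/2}$. For $n=1,2,4,\dots$, let $Q_n$ be the spectral projector of $N$ for the interval $[n,2n)$. Put $D=\sum_nnQ_n$. Then $DN^{-2}D\preceq I$ and $D\succeq(N-I)/2$, so

$$\|DH\|\le1,\qquad\|DS^{1/2}\|\le t,\qquad f(t)\le\operatorname{Tr}S+2\operatorname{Tr}(DS). \tag{8}$$

**Step 2: a pathwise inequality.** Let $n_*$ be a power of two such that $Q_n=0$ for $n>n_*$. Fix an offset $s\in\{0,\dots,2n_*-1\}$. For each scale $n\le n_*$, take all windows $W$ in $[1,T]$ of half-length $n$ with $a\equiv s\pmod{2n}$. Define the linear map

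$$\mathcal B_\beta z=\Big(nQ_n\sum_k\hat G^W_k(\beta)\,S^{1/2}z^k\Big)_{n,W}.$$

Apply Lemma 2 with $M=nQ_n$, sum over $n$ and $W$, and average over $s$. At scale $n$, a given time plays each of the roles $a,m,b$ for at most a fraction $1/(2n)$ of the offsets. The ranges of the $Q_n$ are orthogonal. Hence, on every sample path,

$$\operatorname{avg}_s\|\mathcal B_\beta z\|^2\le24\sum_{k\le T}\|x^k\|^2+2\sum_{k\le T}\|DHx^k\|^2\le26\sum_{k\le T}\|x^k\|^2. \tag{9}$$

**Step 3: a bound uniform in $\beta$.** Fix $s$. There are $T/(2n)+\mathcal O(1)$ windows at scale $n$, and each $\hat G^W$ is a unit vector. Thus $\mu:=\|\mathcal B_\beta\|_F$ does not depend on $\beta$, and

$$\mu^2/T\to\tfrac12\operatorname{Tr}(DS).$$

Windows of one scale have disjoint interiors. Cauchy–Schwarz and (8) therefore give $\|\mathcal B_\beta z\|^2\le\sum_k\|DS^{1/2}z^k\|^2\le t^2\|z\|^2$. The same two computations give

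$$\|\mathcal B_\beta-\mathcal B_{\beta'}\|_F\le\mu\operatorname{dist}(\beta,\beta'),\qquad\|\mathcal B_\beta-\mathcal B_{\beta'}\|\le t\operatorname{dist}(\beta,\beta').$$

Take the nets of Lemma 3 at radii $\epsilon_l=2^{-l}/6$ for $l\ge0$. Let $\beta^{(l)}$ be a point of the $l$-th net nearest to $\beta$. Then

$$\mathcal B_\beta=\mathcal B_{\beta^{(0)}}+\sum_{l\ge0}\big(\mathcal B_{\beta^{(l+1)}}-\mathcal B_{\beta^{(l)}}\big).$$

The $l$-th increment joins points at distance at most $\frac32\epsilon_l$, and it takes at most $e^{C(l+1)T}$ values as $\beta$ varies. Applying (7) at every level,

$$\mathbb E\inf_{\beta\in[0,1]^T}\|\mathcal B_\beta z\|\ge\mu-Ct\sqrt T-\sum_{l\ge0}\tfrac32\epsilon_l\Big(\mu+Ct\sqrt{(l+1)T}\Big)\ge\frac\mu2-Ct\sqrt T. \tag{10}$$

The infimum is inside the expectation, so this bound covers every dependence of $\beta$ on the noise.

**Step 4: choose $t$.** Inequalities (9) and (10) give $\operatorname{Tr}(DS)\le C(\mathcal E(\beta)+t^2)$. Also, (2) gives

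$$\|\xi^k\|\le\|x^{k+1}\|+2\|x^k\|+\|x^{k-1}\|,$$

so $\operatorname{Tr}S\le16\,\mathcal E(\beta)$. By (8), there is a universal $C_1\ge1$ such that

$$f(t)\le C_1\big(\mathcal E(\beta)+t^2\big)\qquad\text{for all }t>0.$$

Take $t=\theta/(2C_1)$. By (3), $\mathcal E(\beta)\ge\theta^2/(4C_1^2)$. ∎

*Nesterov's update.* Here $x^{k+1}=(I-H)(x^k+\beta_kv^k)-\xi^k$, which rearranges to

$$\xi^k+Hx^{k+1}=(I-H)(\beta_kv^k-v^{k+1}).$$

Thus (6) holds with $Hx^{k+1}$ on the left and a factor $I-H$ on the right. Since $\|I-H\|\le1$, both (9) and the bound on $\|\xi^k\|$ remain valid. The rest of the proof is unchanged.

## Appendix C: Proofs of Theorem 2(ii) and Corollary 1

Write $\xi^k=Bz^k$ with independent $z^k\sim\mathcal N(0,I_p)$. Since $o^k=-Hw^*+Bz^k$,

$$\hat z^k=\sqrt{\tfrac{k-1}k}\Big(z^k-\frac1{k-1}\sum_{j<k}z^j\Big).$$

This is the Helmert transformation. The vectors $\hat z^k$ are jointly Gaussian, uncorrelated and of identity covariance, so they are independent. Moreover, $\mathbb E\|z^k-\hat z^k\|^2\to0$.

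Call steps $k,k+1$, for odd $k\ge3$, a *block*. A prime denotes the value after a block. We write $\mathbb E_*$ for expectation given the $\hat z$'s of earlier blocks.

**Step 1: the vector $y$ stays small.** After the first block, all $y_j$ are nonzero almost surely. The vector $(\sqrt{r_j}\operatorname{sgn}y_j)_j$ then has unit norm, and

$$\mathbb E_*[\chi\hat z^k_j]=-c_0\sqrt{r_j}\operatorname{sgn}y_j,\qquad c_0=\frac1{2\sqrt{2\pi}}. \tag{11}$$

In the first block both sides vanish. Taylor's formula gives, in any dimension,

$$\|y+\Delta\|^3\le\|y\|^3+3\|y\|\langle y,\Delta\rangle+3\|y\|\|\Delta\|^2+\|\Delta\|^3. \tag{12}$$

Apply this to a coordinate with $r_j>0$:

$$\mathbb E_*|y_j'|^3\le|y_j|^3-3c_0\sqrt{r_j}\,y_j^2+C|y_j|+C\le|y_j|^3-c_0\sqrt{r_j}\,y_j^2+C/\sqrt{r_j}.$$

Summing over blocks shows that the running average of $\mathbb Ey_j^2$ is at most $C/r_j$.

**Step 2: decompose the iterates.** Over one block,

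$$x_i^{k+2}=\alpha_ix_i^k-(1-h_i+\chi)\xi_i^k-\xi_i^{k+1},\qquad\alpha_i=(1-h_i)^2-\chi h_i .$$

Here $|\alpha_i|\le1-h_i/2$ and $0\le1-\alpha_i\le\frac52h_i$. Define $q_{ij}$, starting from zero, by

$$q_{ij}'=\alpha_iq_{ij}+(1-h_i+\chi)\hat z_j^k+\hat z_j^{k+1}.$$

The quantity $x_i^k+\sum_jB_{ij}q_{ij}$ obeys a recursion with multiplier $\alpha_i$ and inputs that tend to zero in $L^2$. It therefore tends to zero in $L^2$.

Reversing the sign of coordinate $j$ in every $\hat z^k$ preserves their law and every value of $\chi$. It reverses $q_{ij}$ and fixes $q_{il}$ for $l\ne j$. Hence $\mathbb E[q_{ij}q_{il}]=0$ for $l\ne j$, and

$$\mathbb E\Big(\sum_jB_{ij}q_{ij}\Big)^2=\sum_jB_{ij}^2\,\mathbb Eq_{ij}^2. \tag{13}$$

**Step 3: bound $q_{ij}$.** We drop the indices from $q,y,h,r$ and $\alpha$.

Suppose $r\le h$. Since $\chi$ takes two values, $\alpha(1-h+\chi)$ is an affine function of $\chi$ with bounded coefficients. By (11),

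$$\mathbb E_*q'^2\le(1-h/2)q^2+C\sqrt r\,|q|+C\le(1-h/4)q^2+C.$$

Thus $\mathbb Eq^2\le C/h$.

Suppose $r>h$. The difference $u=q-y$ satisfies $u'=\alpha u-(1-\alpha)y-h\hat z_j^k$. By convexity,

$$u'^2\le(1-h/2)u^2+(h/2)\big(5|y|+2|\hat z_j^k|\big)^2.$$

Summing over blocks and using Step 1 bounds the running average of $\mathbb Eu^2$, and hence of $\mathbb Eq^2$, by $C/r$.

In both cases the bound is at most $C/(h+r)$. By (13) and Lemma 4, the long-run average of $\mathbb E\|x^k\|^2$ over odd $k$ is at most $C\Phi$. For odd $k$ we also have $\mathbb E\|x^{k+1}\|^2\le\mathbb E\|x^k\|^2+\operatorname{Tr}S$. Finally, $\operatorname{Tr}S\le8\Phi$ by Lemma 4, since $h_i+r_j\le2$. ∎

**Proof of Corollary 1.** (a) The trace in (4) lies between $\operatorname{Tr}[\Sigma(\Phi L^2I+\Sigma)^{-1/2}]$ and $\operatorname{Tr}\Sigma^{1/2}$. The upper bound gives $\Phi\to0$, and the lower bound then converges to $\operatorname{Tr}\Sigma^{1/2}$.

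(b) We have $R(w^k)-\min R=\frac12\|A^{1/2}x^k\|^2$. The vector $A^{1/2}x^k$ follows (2) with $\Sigma$ replaced by $\sigma^2A^2$. Equation (4) becomes $\Phi(\Phi+\sigma^2)=\sigma^4(\gamma\operatorname{Tr}A)^2$. Apply Theorem 2 and the formula for $\mathcal E_0$. ∎

## Appendix D: Proof of Theorem 3

Choose coordinates in which $S=\operatorname{diag}(s_i^2)$ as well, so that the noise coordinates are independent. Let $n_i=\lceil\ln(1/\delta)/h_i\rceil\le2\ln(1/\delta)/h_i$ and $\omega_i=s_i^2V_{n_i}(h_i)$. Then

$$\sum_i\omega_i\ge(1-\delta^2)\mathcal E_0,\qquad\sum_in_i\omega_i^2\le2\ln(1/\delta)\sum_i\frac{s_i^4}{h_i^3}\le\frac{8\ln(1/\delta)\,\mathcal E_0^2}{N_{\rm eff}}. \tag{14}$$

Let $\Gamma\subset[0,1]$ be a grid of mesh at most $\eta=\delta^3(\gamma\nu)^{3/2}/8$, with $\ln|\Gamma|\le C\ln(1/(\delta\gamma\nu))$.

For $\tilde\beta\in\Gamma^T$ and $n_i<k\le T$, define $y_i^k(\tilde\beta)$ as follows. Start from the true values $x_i^{k-n_i-1}$ and $x_i^{k-n_i}$. Run $n_i$ steps with momentum $\tilde\beta$ and the true noise, and take the final value.

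**Rounding.** Let $\tilde\beta$ be the true sequence $\beta$ rounded to the grid. The true iterates follow the recursion with momentum $\tilde\beta$ and the extra input $(\beta_j-\tilde\beta_j)v^j$. The second part of Lemma 1 gives

$$|y_i^k(\tilde\beta)-x_i^k|\le\frac{2\eta}{\delta\sqrt{h_i}}\sum_{j=k-n_i-1}^{k-1}|x_i^j|.$$

Our choice of $\eta$ ensures $2\eta(n_i+1)/(\delta\sqrt{h_i})\le\delta$. By the triangle inequality in $\ell_2$,

$$\sum_{i,k}y_i^k(\tilde\beta)^2\le(1+\delta)^2\sum_{k=0}^T\|x^k\|^2. \tag{15}$$

**A fixed grid sequence.** Now let $\tilde\beta$ be deterministic. By causality, $y_i^k(\tilde\beta)$ is the sum of two terms. The first is a function of the noise before time $k-n_i$. The second is a centered Gaussian built from $\xi_i^{k-n_i},\dots,\xi_i^{k-1}$, with variance at least $\omega_i$ by Lemma 1.

Fix an offset $s$ and put

$$X_s(\tilde\beta)=\sum_in_i\sum_{k\equiv s\ (\mathrm{mod}\ n_i)}y_i^k(\tilde\beta)^2.$$

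The Gaussian terms in this sum use disjoint noise variables. We integrate them out in order of decreasing start time $k-n_i$. At its turn, each is independent of everything that remains.

For a centered Gaussian $\zeta$, a constant $u$ and $t>0$, we have $\mathbb Ee^{-t(u+\zeta)^2}\le(1+2t\operatorname{Var}\zeta)^{-1/2}$. Therefore

$$\mathbb Ee^{-tX_s(\tilde\beta)}\le\prod_i(1+2tn_i\omega_i)^{-T_i/2},$$

where $T_i=T/n_i+\mathcal O(1)$ is the number of terms for coordinate $i$.

**All grid sequences.** Jensen's inequality gives

$$\mathbb E\min_{\tilde\beta}X_s(\tilde\beta)\ge-\frac1t\ln\sum_{\tilde\beta\in\Gamma^T}\mathbb Ee^{-tX_s(\tilde\beta)}.$$

The average of $X_s$ over $s$ modulo $\prod_in_i$ is $\sum_{i,k}(y_i^k)^2$. Using (15) and $\ln(1+u)\ge u-u^2/2$, and letting $T\to\infty$, we obtain

$$(1+\delta)^2\mathcal E(\beta)\ge\sum_i\omega_i-t\sum_in_i\omega_i^2-\frac{\ln|\Gamma|}t.$$

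Optimize over $t$, insert (14), and use $(1-\delta)/(1+\delta)\ge1-2\delta$. ∎

## Appendix E: Proof of Theorem 4

Fix an odd $k$ and condition on the past. Put $y=w^k-\bar w$, $\bar g=\nabla R(\bar w)$, $q=\nabla R(w^k)-\bar g$ and $q'=\nabla R(w^{k+1})-\bar g$. Then

$$\Delta:=w^{k+2}-w^k=-\gamma\big[(1+\beta_{k+1})g^k+\bar g+q'+e^{k+1}\big].$$

We may assume $\gamma L\le1$. Smoothness gives $\gamma\|q\|\le\|y\|$ and $\|q'\|\le\|q\|+\|g^k\|$. Since $\|\bar g\|\le\varsigma\le\sigma$, we have $\mathbb E\|\Delta\|^j\le C\gamma^j(\|q\|^j+\sigma^j)$ for $j=2,3$.

Cocoercivity and monotonicity of $\nabla R$ give

$$\langle y,q\rangle\ge\|q\|^2/L,\qquad\langle y,q'\rangle\ge-\gamma\|g^k\|\|q'\|.$$

Rule (5) and the noise assumptions give

$$\mathbb E\big[\beta_{k+1}\langle y,g^k\rangle\big]=\tfrac12\mathbb E\langle y,g^k\rangle_+\ge\tfrac12\|y\|\big(\varsigma/2-\|\bar g\|\big).$$

Combining these bounds with $\|\bar g\|\le\varsigma/20$,

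$$-\mathbb E\langle y,\Delta\rangle\ge\frac\gamma L\|q\|^2+\frac{\gamma\varsigma}8\|y\|-C\gamma^2(\|q\|^2+\sigma^2).$$

Insert this into (12). The terms involving $q$ total at most $(C\gamma^2-3\gamma/L)\|y\|\|q\|^2$, which is nonpositive for $\gamma\le c/L$. Hence

$$\mathbb E\|y+\Delta\|^3\le\|y\|^3-\tfrac38\gamma\varsigma\|y\|^2+C\gamma^2\sigma^2\|y\|+C\gamma^3\sigma^3\le\|y\|^3-\tfrac14\gamma\varsigma\|y\|^2+C\gamma^3\sigma^4/\varsigma .$$

Summing over odd $k$ proves the bound for the odd iterates. The even iterates satisfy $\mathbb E\|w^{k+1}-\bar w\|^2\le C(\|y\|^2+\gamma^2\sigma^2)$, which completes the proof. ∎
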